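# Robust Covariance Estimation (Just Beyond Gaussians) Can Be Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering estimates the covariance of a $d$-dimensional Gaussian to Mahalanobis error $O(\varepsilon\log(1/\varepsilon))$ from $\tilde O(d^2/\varepsilon^2)$ samples, an $\varepsilon$-fraction of which are corrupted. We determine how far this guarantee extends when the inliers are only approximately Gaussian. We construct strongly log-concave inliers, with any fixed positive distortion, for which beating error $\sqrt\varepsilon$ requires $d^{4-o(1)}$ samples in the low-degree polynomial model. More generally, beating $\varepsilon^{1-1/(2j)}$ requires $d^{2j+2-o(1)}$ samples, and a filter matches every step of this staircase. The usual hard instances, which hide one direction, fall short by a factor of $d$. Ours hide a quadratic form of full rank.

## 1 Introduction

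A statistical model can be wrong in two ways: a few observations may be gross errors, and the rest may have a slightly different shape from the one assumed. The first efficient high-dimensional robust estimators [DKK+16, LRV16] were designed for gross errors.

Diakonikolas, Kamath, Kane, Li, Moitra and Stewart [DKK+17] showed that one of these estimators, the filter, is nearly sample-optimal. For the mean, they also showed that the shape matters little, since the Gaussian guarantee holds for every sub-Gaussian distribution with identity covariance. Their covariance theorem is stated only for Gaussians, although it is the covariance filter that they apply to real data.

### 1.1 Robustness to the Shape of the Inliers

This leaves the following question.

> How far from Gaussian can the inliers be before efficient covariance estimation loses either its error $O(\varepsilon\log(1/\varepsilon))$ or its sample size $\tilde O(d^2/\varepsilon^2)$? Past that point, what do more samples buy?

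Sub-Gaussianity alone is too weak. The sub-Gaussian law $(1-\varepsilon)\mathcal N(0,I)+\varepsilon\mathcal N(0,2I)$ is also a corruption of $\mathcal N(0,I)$, which forces error $\Omega(\varepsilon\sqrt d)$. We therefore consider linear images of $g+\Psi(g)$, where $g$ is standard Gaussian and $\Psi$ is $\beta$-Lipschitz. We call $\beta$ the *distortion*. For bounded distortion there is no statistical obstacle, so the question is computational.

Sum-of-squares algorithms trade samples for accuracy on non-Gaussian data [HL18, KSS18]. Bakshi and Kothari [BK20] do so in the Mahalanobis metric, using $d^{O(j)}$ samples for moments of order $O(j)$.

The corresponding lower bounds hide one non-Gaussian direction, following [DKS17]. See [DKS19, DKK+22] for the mean. The closest result is [DHPT24, §7.4], on sub-Gaussian covariance estimation. The method extends to hidden subspaces of dimension $d^{1-\Omega(1)}$ [DKRS23].

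A single direction does not reach the right exponent here. To move one variance by $\varepsilon^{1-1/(2j)}$, outliers must sit at distance about $\varepsilon^{-1/(4j)}$. This inflates the moment of order $4j+2$, which is detectable from about $d^{2j+1}$ samples. Indeed, sixth moments already give error $O(\varepsilon^{2/3})$ in spectral norm [KSS18].

### 1.2 Our Results

Our main result is a low-degree lower bound with exponent $2j+2$. It holds in Huber's additive contamination model, for inliers whose log-density has Hessian within $\beta$ of $-I$ everywhere.

Our second result is a filter with matching error, including the dependence on $\beta$. For $\beta\le1$, small $\varepsilon\ge d^{-o(1)}$ and $n=d^a$ samples, the two results give the following picture, up to constant factors.

| Sample exponent | Optimal error when $\beta$ exceeds the last column | Largest $\beta$ allowing error $O(\varepsilon\log\frac1\varepsilon)$ |
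|---|---|---|
| $2<a<4$ | $\sqrt{\varepsilon\beta}$ | $\varepsilon\log^2(1/\varepsilon)$ |
| $4<a<6$ | $\varepsilon^{3/4}\beta^{1/4}$ | $\varepsilon\log^4(1/\varepsilon)$ |
| $2j<a<2j+2$ | $\varepsilon(\beta/\varepsilon)^{1/(2j)}$ | $\varepsilon\log^{2j}(1/\varepsilon)$ |

The covariance filter of [DKK+17] stops when the fourth moments exceed their Gaussian values by a factor of at most $1+O(\varepsilon\log^2(1/\varepsilon))$. The first row says that this slack is the largest tolerable distortion until the sample size is squared.

The lower bound is a theorem about polynomial tests. It is evidence of hardness for general efficient algorithms [KWB22], not a proof, and such predictions have known exceptions [JV26]. When $\varepsilon$ is polynomially small in $d$, our upper and lower sample bounds differ by powers of $\varepsilon$.

## 2 Formal Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The vectors $g,g',g''$ are independent standard Gaussians in $\mathbb R^d$, with density $\gamma$. The error of an estimate is
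$$\mathrm{err}(\hat\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F .$$

**Robust Estimation.** We use the adversary of [DKK+17].

**Definition 2.1.** A set is *$\varepsilon$-corrupted* if an adversary obtains it by inspecting $n$ independent samples and replacing some of them. The number replaced must have marginal law $\mathrm{Bin}(n,\varepsilon)$.

In particular, samples from a mixture $(1-\varepsilon)G+\varepsilon B$ are $\varepsilon$-corrupted samples from $G$.

**Definition 2.2.** The class $\mathcal D_\beta$ consists of the laws of mean-zero vectors $X$ with invertible covariance $\Sigma$ such that $\Sigma^{-1/2}X$ is distributed as $g+\Psi(g)$ for some $\beta$-Lipschitz map $\Psi$.

Thus $\mathcal D_0$ consists of the centered Gaussians. For a suitable constant $\beta$, the class also contains all invertible linear images of the uniform distribution on $[-1,1]^d$.

**Low-Degree Tests.** Given a density $P$, the *null* hypothesis is that $n$ samples are drawn from $\gamma$. Under the *alternative*, $U\in SO(d)$ is Haar distributed and the samples are drawn from the density $P(Ux)$.

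**Definition 2.3.** The *degree-$D$ advantage* is the supremum of
$$\frac{|\mathbb E_{\rm alt}T-\mathbb E_{\rm null}T|}{\sqrt{\mathrm{Var}_{\rm null}T}}$$
over nonconstant polynomials $T$ of degree at most $D$ in the samples.

## 3 The Sample Exponents of Robust Covariance Estimation

We begin with the hard instance.

**Theorem 3.1.** Fix an integer $j\ge1$ and $\eta\in(0,1)$. There is $c=c(j)>0$ with the following property. Let $d$ be even and sufficiently large, let $\beta\le1$, and suppose $d^{-(1-\eta)j}\le\varepsilon/\beta\le c$. Then there is a density $P=(1-\varepsilon)G+\varepsilon B$ on $\mathbb R^d$ such that:

1. $G\in\mathcal D_\beta$, and $G=e^{-V}$ with $\|\nabla^2V-I\|\le\beta$ everywhere.
2. The covariance $\Sigma$ of $G$ satisfies $\|\Sigma-I\|\le1/2$ and $\|\Sigma-I\|_F\ge c\,\varepsilon(\beta/\varepsilon)^{1/(2j)}$.
3. $P$ and $\gamma$ have the same moments up to order $4j+3$.
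4. If $n\le(\varepsilon/\beta)^{2/j}d^{2j+2-\eta}$ and $D\le d^{\eta/(20j+20)}$, the degree-$D$ advantage is $O(d^{-\eta/4})$.

An estimator with error at most $\|\Sigma-I\|_F/3$ solves this testing problem. The statistic $\|\hat\Sigma-I\|_F$ is then at most $\|\Sigma-I\|_F/3$ under the null and at least $\|\Sigma-I\|_F/2$ under the alternative.

Neither the error nor the exponent in Theorem 3.1 can be increased.

**Theorem 3.2.** Fix $j\ge1$ and $\beta_0$. Let $G\in\mathcal D_\beta$ with $\beta\le\beta_0$, and let $\varepsilon$ be sufficiently small. There is a $\mathrm{poly}(n,d^j)$-time algorithm that takes $\varepsilon$, $\beta$ and an $\varepsilon$-corrupted set of
$$n\ge C\,(d+\log(1/\varepsilon))^{2j}\log(2d)/\varepsilon^2$$
samples from $G$. With probability at least $9/10$, it returns $\hat\Sigma$ with
$$\mathrm{err}(\hat\Sigma)=O\big(\varepsilon\log(1/\varepsilon)+\varepsilon(\beta/\varepsilon)^{1/(2j)}\big).$$
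All constants depend only on $j$ and $\beta_0$.

Without a limit on running time, the distortion costs nothing.

**Proposition 3.3.** Under the assumptions of Theorem 3.2 with $j=1$, an exhaustive search attains error $O(\varepsilon\log(1/\varepsilon))$ with probability at least $9/10$.

The idea behind Theorem 3.1 is to split $\mathbb R^d$ into two hidden halves and change only how the squared length of a point is shared between them. The normalized imbalance $q$ is nearly a standard Gaussian variable. Moving its mean by $\delta$ moves the covariance by $\Theta(\delta)$ in Frobenius norm, but moves each variance by only $O(\delta/\sqrt d)$.

Because $q$ is quadratic, matching $2j+1$ of its moments matches $4j+3$ moments of the data. The last of these moments of $q$ has odd order, so it can be matched at no cost by balancing outliers on the two sides. That moment provides the extra factor of $d$. The proofs are in Appendix A.

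## 4 Filtering

The algorithm follows [DKK+17]. It uses weights as in [DHL19] and scores given by pseudo-expectations as in [ZJS22]. Put $p=2j$.

### 4.1 Test Norms

Let $\tilde{\mathbb E}$ be a linear functional on degree-$p$ forms in a symmetric matrix $A$. Suppose that it is nonnegative on squares and that $\tilde{\mathbb E}\|A\|_F^p\le1$. For symmetric $Z$, define
$$N(Z)=\big(\tilde{\mathbb E}\langle A,Z\rangle^p\big)^{1/p},\qquad m_N=\mathbb E\,N(gg^T-I)^p .$$
We call $N$ a *test norm*. The basic examples are $N(Z)=|\langle A,Z\rangle|$ with $\|A\|_F=1$.

The matrix $M=\tilde{\mathbb E}[A^{\otimes j}(A^{\otimes j})^T]$ is positive semidefinite with trace at most $1$, and
$$N(Z)^p=\langle Z^{\otimes j},MZ^{\otimes j}\rangle.\tag{1}$$
Both $N(Z)^p$ and $m_N$ are linear in $M$.

### 4.2 The Algorithm

Let $\kappa=\beta+\varepsilon\log^p(1/\varepsilon)$, and let $C_0$ be a large constant. Give each input point $X_i$ weight $w_i=1$, and repeat the following steps.

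1. Compute $\hat\Sigma=\sum w_iX_iX_i^T/\sum w_i$. Let $\hat Z(x)=\hat\Sigma^{-1/2}xx^T\hat\Sigma^{-1/2}-I$.
2. Find a test norm $N$ maximizing $\frac1n\sum w_iN(\hat Z(X_i))^p-m_N$. Call the maximum $\lambda$.
3. If $\lambda\le C_0\kappa$, return $\hat\Sigma$.
4. Sort the points of positive weight by decreasing score $\tau_i=N(\hat Z(X_i))^p$. On the shortest prefix of weight at least $\varepsilon n$, multiply $w_i$ by $1-\tau_i/\tau_{\max}$.

Step 2 is a semidefinite program of size $d^{O(j)}$. We treat it as solved exactly, since an additive error $\kappa$ only changes constants. For $j=1$, it is an eigenvector computation on the fourth moments.

## A Omitted Details from Section 3

### A.1 The Hard Instance: Proof of Theorem 3.1

In this subsection, constants depend only on $j$. Write $x=(y,z)$ with $y,z\in\mathbb R^{d/2}$, and set
$$q(x)=\sqrt{d/2}\;\frac{\|y\|^2-\|z\|^2}{\|x\|^2}.$$
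Under $\gamma$, the variable $q$ is independent of $\|x\|$. Its law $\nu$ has density proportional to $(1-2u^2/d)^{d/4-1}$ on $|u|<\sqrt{d/2}$. As $d\to\infty$, this converges to the standard normal density, both locally uniformly and in every moment.

Let $c_0$ be a small constant and put $R=(c_0\beta/\varepsilon)^{1/(2j)}$. If $c\le c_0$, then $1\le R^2\le d^{1-\eta}$ and $\varepsilon R^{2j}=c_0\beta$.

#### A.1.1 The Construction

We first match moments in one dimension, using a local polynomial correction in the manner of [DKS17].

**Lemma A.1.** There are a distribution $b$ on $[-R,2R]$ with bounded density and a smooth function $h$ such that:

- $\int h\,d\nu=0$ and $\int uh\,d\nu\in[\varepsilon R/2,\varepsilon R]$;
- $|h|,|h'|,|h''|\le Cc_0\beta$;
- $f=(1-\varepsilon)h+\varepsilon(db/d\nu-1)$ is orthogonal in $L^2(\nu)$ to all polynomials of degree at most $2j+1$.

*Proof.* Let $W$ equal $2$ with probability $1/(1+2^{2j+1})$ and $-1$ otherwise. Let $b$ be the law of $R\xi W$, where $\xi$ is independent and uniform on $[1/2,1]$. Its mean lies in $[-3R/4,-R/2]$. Its moments up to order $2j$ are $O(R^{2j})$, and its moment of order $2j+1$ is zero.

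Fix a smooth function $\zeta$ that is positive on $(-1,1)$ and zero elsewhere. Take $h$ to be $\zeta$ times the polynomial of degree at most $2j+1$ determined by
$$\int u^kh\,d\nu=\frac{\varepsilon}{1-\varepsilon}\Big(\int u^k\,d\nu-\int u^k\,db\Big),\qquad 0\le k\le2j+1 .$$
The matrix $(\int u^{k+l}\zeta\,d\nu)_{k,l}$ converges to a positive definite matrix, so its inverse is bounded. The right sides are $O(\varepsilon R^{2j})$. All three claims follow. ∎

Let $\chi(x)=\chi_0(\|x\|/\sqrt d)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
$$G=\gamma\,\big(1+\chi\,h(q)\big),\qquad B=\gamma\,\Big(1-\chi+\chi\,\frac{db}{d\nu}(q)\Big).$$
Both are probability densities, because $q$ and $\chi$ are independent under $\gamma$. Their mixture is
$$P=\gamma\,\big(1+\chi\,f(q)\big).$$

*Proof of part 2.* The density $G$ is invariant under $K=O(d/2)\times O(d/2)$, and $\|x\|$ has the same law under $G$ as under $\gamma$. Hence $G$ has mean zero and $\Sigma=I+tJ$, where $J=\mathrm{diag}(I,-I)$. Moreover,
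$$td=\mathbb E_G\big[\|y\|^2-\|z\|^2\big]=\sqrt{2/d}\;\mathbb E_\gamma\big[\|x\|^2\chi\big]\int uh\,d\nu .$$
Since $3d/4\le\mathbb E_\gamma[\|x\|^2\chi]\le d$, we get
$$\|\Sigma-I\|_F=t\sqrt d\in[\varepsilon R/2,\,2\varepsilon R].$$
In particular, $\|\Sigma-I\|\le2c_0\beta$. ∎

*Proof of part 1.* The function $s=x^TJx/\|x\|^2$ satisfies $\|\nabla s\|\le2/\|x\|$ and $\|\nabla^2s\|\le12/\|x\|^2$. So the gradients and Hessians of $q$ and $\chi$ are $O(1)$ on $\|x\|\ge\sqrt d/4$. For small $c_0$, Lemma A.1 then gives
$$\|\nabla^2V-I\|=\|\nabla^2\log(1+\chi h(q))\|\le\beta/4 .$$

We use Caffarelli's theorem [Caf00, CP23]. It states that the optimal transport map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{a_1/a_2}$-Lipschitz whenever $\nabla^2V_1\preceq a_1I$ and $\nabla^2V_2\succeq a_2I\succ0$.

Apply it to the map $\Phi$ from $\gamma$ to $G$, and to its inverse. Since $\Phi$ is the gradient of a convex function, we obtain $\|D\Phi-I\|\le\beta/4$. Also $\|\Sigma^{-1/2}-I\|\le\beta/4$. Hence $\Sigma^{-1/2}\Phi-\mathrm{id}$ is $\beta$-Lipschitz. ∎

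*Proof of part 3.* Averaging a polynomial of degree at most $2k+1$ over $K$ gives a polynomial of degree at most $k$ in $\|y\|^2$ and $\|z\|^2$. On each sphere about the origin, this is a polynomial of degree at most $k$ in $q$. Take $k=2j+1$ and apply Lemma A.1. ∎

#### A.1.2 Bounding the Advantage

We expand in spherical harmonics, as [JKMS25] do for a single direction. Let $\mathcal H_l$ be the harmonics of degree $l$ on the unit sphere, with the uniform probability measure.

Let $p_k$ be the orthonormal polynomials of $\nu$, and put $Y_k=p_k(q)$. On the unit sphere, $Y_k$ is a polynomial of degree $2k$. By the averaging argument above, it is orthogonal to all polynomials of lower degree. So $Y_k$ is a unit vector in $\mathcal H_{2k}$.

**Lemma A.2.** We have $f(q)=\sum_{k\ge2j+2}a_kY_k$ with $|a_k|\le C^kR^{k-2j}$.

*Proof.* The function $f$ is bounded and $\nu$ has compact support, so the expansion converges in $L^2$. It starts at $2j+2$ by Lemma A.1.

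The density of $\nu$ is bounded below on $[-1,1]$, so $\int_{-1}^1p_k^2\,du\le C$. The $i$-th Legendre polynomial is at most $(4R)^i$ in absolute value on $[-2R,2R]$. Expanding $p_k$ in that basis gives $|p_k|\le(CR)^k$ on this interval. Hence $|a_k|\le\|h\|_\infty+\varepsilon(CR)^k$. Finally, use $\varepsilon R^{2j}\le1$. ∎

**Lemma A.3.** Let $\varphi_k(U)=\langle Y_k,Y_k\circ U\rangle$ for Haar distributed $U\in SO(d)$. If $2k\le D\le d-2$ and $1\le t\le D$, then $\|\varphi_k\|_{L^t}\le(D^5/d)^k$.

*Proof.* Multilinear monomials are harmonic, so $\dim\mathcal H_{2k}\ge\binom d{2k}\ge(d/2k)^{2k}$. The representation $\mathcal H_{2k}$ is absolutely irreducible. Schur orthogonality therefore gives
$$\|\varphi_k\|_{L^2}=(\dim\mathcal H_{2k})^{-1/2}\le(D/d)^k .$$
This settles the case $t\le2$.

In the Hilbert–Schmidt metric, $SO(d)$ has Ricci curvature $\rho=(d-2)/4$ [AGZ10, Appendix F]. By the Bakry–Émery hypercontractivity theorem [BGL14, Chapter 5], every Laplace eigenfunction $\varphi$ with eigenvalue $-\omega$ satisfies
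$$\|\varphi\|_{L^t}\le(t-1)^{\omega/(2\rho)}\|\varphi\|_{L^2}\qquad(t\ge2).$$

The matrices $(e_ae_b^T-e_be_a^T)/\sqrt2$, for $a<b$, form an orthonormal basis of the Lie algebra. The group Laplacian therefore acts on $\varphi_k$ as half the spherical Laplacian acts on $Y_k$. So $\omega=k(2k+d-2)$, and $\omega/(2\rho)\le4k$. ∎

*Proof of part 4.* The likelihood ratio is $\mathbb E_U\prod_i\big(1+\chi(x_i)f(q(Ux_i))\big)$. Expand the product and integrate it against a polynomial of degree at most $D$.

Terms involving more than $D$ samples vanish, because each monomial omits one of those samples. Harmonics of degree above $D$ also contribute nothing. We may thus replace $\chi(x)f(q(Ux))$ by the mean-zero function
$$H_U(x)=\chi(x)\sum_{2j+2\le k\le D/2}a_kY_k(Ux/\|x\|).$$
Terms involving different sets of samples are orthogonal. By Cauchy–Schwarz, the squared advantage is at most
$$\sum_{t=1}^D\binom nt\,\mathbb E_{U,U'}\langle H_U,H_{U'}\rangle_\gamma^{\,t}.$$

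The inner product is distributed as $\mathbb E[\chi^2]\sum_ka_k^2\varphi_k(U)$. By Lemmas A.2 and A.3, its $L^t$ norm is at most
$$\sigma=R^{-4j}\sum_{k\ge2j+2}\Big(\frac{CR^2D^5}{d}\Big)^k=O\Big(\frac{R^4D^{10j+10}}{d^{2j+2}}\Big).$$
The series converges because $R^2D^5/d\le d^{-7\eta/8}$.

Now $R^4\le(\beta/\varepsilon)^{2/j}$ and $D^{10j+10}\le d^{\eta/2}$, so $n\sigma=O(d^{-\eta/2})$. The squared advantage is at most $e^{n\sigma}-1=O(d^{-\eta/2})$. ∎

### A.2 The Filter: Proof of Theorem 3.2

Constants now depend on $j$ and $\beta_0$. With probability at least $0.99$, at most $2\varepsilon n$ points are replaced. We run the algorithm with $2\varepsilon$, and from now on write $\varepsilon$ for this bound on the corrupted fraction.

Let $\ell=\log(1/\varepsilon)$, and let $\mu$ be the empirical measure of the sample before corruption. Write $Z(x)=\Sigma^{-1/2}xx^T\Sigma^{-1/2}-I$.

**Definition A.4.** The sample is *good* if the following hold for every test norm $N$:

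- (i) $\|\int Z\,d\mu\|_F\le\varepsilon$;
- (ii) $|\int N(Z)^p\,d\mu-m_N|\le C(\beta+\varepsilon)$;
- (iii) $\int N(Z)^p\,dL\le C\varepsilon\ell^p$ for every measure $0\le L\le\mu$ of mass at most $2\varepsilon$.

**Lemma A.5.** For $n$ as in Theorem 3.2, the sample is good with probability at least $0.95$.

Call the weights *safe* if the uncorrupted input points have lost no more total weight than the corrupted ones.

**Proposition A.6.** Suppose the sample is good and the weights are safe. Then an iteration either returns $\hat\Sigma$ with $\mathrm{err}(\hat\Sigma)=O(\varepsilon(\kappa/\varepsilon)^{1/p})$, or produces safe weights with strictly smaller support.

*Proof of Theorem 3.2.* The initial weights are safe. On the event of Lemma A.5, Proposition A.6 shows that the algorithm stops within $n$ iterations with the stated error. ∎

#### A.2.1 Properties of Test Norms

Write $u\odot v=(uv^T+vu^T)/2$.

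**Lemma A.7.** Let $N$ be a test norm.

- (a) $N$ is a seminorm bounded by $\|\cdot\|_F$. If $\mathcal T$ is a linear contraction of the symmetric matrices, then $N\circ\mathcal T$ is a test norm.
- (b) $\|N(g\odot g')\|_{L^r}\le Cr$ for all $r\ge2$.

*Proof.* (a) For $\alpha\in[0,1]$, the binary form $\alpha u^p+(1-\alpha)v^p-(\alpha u+(1-\alpha)v)^p$ is nonnegative, hence a sum of squares. So $N^p$ is convex. It is also nonnegative, even and homogeneous, which makes $N$ a seminorm.

The Frobenius bound follows from (1). For $N\circ\mathcal T$, use the functional $F\mapsto\tilde{\mathbb E}F(\mathcal T^*A)$, which does not increase $\mathrm{tr}\,M$.

(b) Wick's formula writes $\mathbb E(g^TAg')^p$ as a sum over pairs of perfect matchings of the $p$ copies of $A$. The union of two perfect matchings is bipartite, with $j$ vertices on each side. Each term therefore equals $\langle A^{\otimes j},\Pi A^{\otimes j}\rangle$ for some permutation $\Pi$ of the tensor indices.

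The pseudo-expectation of such a term is $\langle M,\Pi\rangle\le1$. Thus $\mathbb E N(g\odot g')^p\le((p-1)!!)^2$. Hypercontractivity for vector-valued Gaussian chaos of order two [LT91, §3.2] bounds the $L^r$ norm by $r-1$ times the $L^2$ norm. ∎

**Lemma A.8.** Let $X\sim G$ and let $N$ be a test norm. Then $m_N\le C$,
$$\|N(Z(X))\|_{L^r}\le Cr\quad(r\ge2),\qquad|\mathbb EN(Z(X))^p-m_N|\le C\beta .$$

*Proof.* The Maurey–Pisier inequality [Pis86, Theorem 2.2] states that, for a seminorm $N$ and a locally Lipschitz map $F$,
$$\|N(F(g)-\mathbb EF(g))\|_{L^r}\le\tfrac\pi2\,\|N(DF(g)g')\|_{L^r}.$$

Let $\Phi_1,\Phi_2$ have Gaussian mean zero and Lipschitz constants $L_1,L_2$. Apply the inequality to $F=\Phi_1\odot\Phi_2$. Its derivative is the sum of $(D\Phi_1(g)g')\odot\Phi_2(g)$ and a symmetric term.

Given $g$, the vector $D\Phi_1(g)g'$ is centered Gaussian with covariance at most $L_1^2I$. By Jensen's inequality, replacing it by $L_1g'$ can only increase the $L^r$ norm. Next condition on $g'$ and apply the same two steps to $\Phi_2$. We obtain
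$$\|N(F-\mathbb EF)\|_{L^r}\le2(\pi/2)^2L_1L_2\,\|N(g'\odot g'')\|_{L^r}\le CL_1L_2\,r.\tag{2}$$

Taking $\Phi_1=\Phi_2=\mathrm{id}$ and then $\Phi_1=\Phi_2=\mathrm{id}+\Psi$ gives the first two claims.

For the third, the matrix $Z(X)-(gg^T-I)=(2g+\Psi(g))\odot\Psi(g)$ has mean zero. By (2), its $N$-seminorm is $O(\beta)$ in $L^p$. The triangle inequality finishes the proof. ∎

#### A.2.2 Proof of Proposition A.6

Write the weighted input as
$$\frac1n\sum w_i\delta_{X_i}=\mu-L+E,$$
where $E$ is the corrupted part and $0\le L\le\mu$. Since the weights are safe, $L$ has mass at most $2\varepsilon$ and $E$ has mass at most $\varepsilon$.

Condition (i), condition (iii) for $N=|\langle A,\cdot\rangle|$, and Hölder's inequality give
$$\Big\|\int Z\,d(\mu-L)\Big\|_F\le C\varepsilon\ell.\tag{3}$$
In particular, $\hat\Sigma\succeq\Sigma/2$.

**Effect of Whitening.** Put $\Delta=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I$ and $\delta=\|\Delta\|_F$. Write $\hat\Sigma^{-1/2}\Sigma^{1/2}=QO$, with $Q=(I+\Delta)^{1/2}$ and $O$ orthogonal.

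Orthogonal conjugation permutes the test norms and preserves $m_N$. We may therefore replace $Z$ by $OZO^T$ in Definition A.4 and in (3). Then
$$\hat Z=QZQ+\Delta,\qquad\|Q\|^2\le2 .$$

The map $Z\mapsto QZQ-Z$ has operator norm $\|\Delta\|\le\delta$. By Lemma A.7(a) and condition (ii), $\|N(\hat Z-Z)\|_{L^p(\mu)}\le C\delta$ for every $N$. Combining this with (ii), (iii) and the triangle inequality, we get
$$\int N(\hat Z)^p\,d(\mu-L)\ge m_N-C(\kappa+\delta),\tag{4}$$
$$\int N(\hat Z)^p\,d\mu\le m_N+C(\kappa+\delta+\delta^p),\tag{5}$$
$$\int N(\hat Z)^p\,dL'\le C(\kappa+\delta^p).\tag{6}$$
The last bound holds for every $0\le L'\le\mu$ of mass at most $2\varepsilon$.

**Bounding the Error by $\lambda$.** Note that $\lambda\ge0$, since $N=0$ is allowed. By (4), every test norm satisfies
$$\int N(\hat Z)^p\,dE\le\lambda+C(\kappa+\delta).$$

The definition of $\hat\Sigma$ gives $\int\hat Z\,d(\mu-L+E)=0$. Using (3), and then Hölder's inequality with $N=|\langle A,\cdot\rangle|$, we find
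$$\frac\delta2\le C\varepsilon\ell+\Big\|\int\hat Z\,dE\Big\|_F\le C\varepsilon\ell+C\varepsilon\Big(\frac{\lambda+\kappa+\delta}{\varepsilon}\Big)^{1/p}.$$
Since $p\ge2$ and $\kappa/\varepsilon\ge\ell^p\ge1$, this implies
$$\delta\le C\varepsilon\big((\lambda+\kappa)/\varepsilon\big)^{1/p}.\tag{7}$$
No constant so far depends on $C_0$.

**Case of Small $\lambda$.** If $\lambda\le C_0\kappa$, then $\delta=O(\varepsilon(\kappa/\varepsilon)^{1/p})$, which is at most $1/2$ for small $\varepsilon$. The eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ are the reciprocals of those of $I+\Delta$. Hence $\mathrm{err}(\hat\Sigma)\le2\delta$.

**Case of Large $\lambda$.** If $\lambda>C_0\kappa$, then (7) gives $\delta\le C\lambda/\sqrt{C_0}$ and $\delta^p\le C\varepsilon\lambda$. Take $C_0$ large and then $\varepsilon$ small, so that the error terms in (5) and (6) are at most $\lambda/4$.

For the maximizing $N$, inequality (5) shows that $E$ has total score at least $3\lambda/4$. The prefix chosen in Step 4 contains the highest scores and has at least as much mass as $E$. So its total score is also at least $3\lambda/4$.

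The prefix has mass at most $\varepsilon+1/n\le2\varepsilon$. By (6), its uncorrupted points contribute at most $\lambda/4$. Weight is removed in proportion to weighted score, so the new weights are safe. The point of highest score receives weight zero. ∎

#### A.2.3 Proof of Lemma A.5

Applying Lemma A.8 along an orthonormal basis gives $\mathbb E\|Z\|_F^2\le Cd^2$. So (i) holds with probability at least $0.99$, by Markov's inequality.

Let $\Omega$ be the event $\|\Sigma^{-1/2}X\|^2\le C(d+\log n)$. By Gaussian concentration, it fails with probability at most $1/(100n)$. Thus all samples lie in $\Omega$ with probability at least $0.99$. By Lemma A.8 and Cauchy–Schwarz, restricting to $\Omega$ changes $\mathbb EN(Z)^p$ by at most $C/\sqrt n\le\varepsilon$.

Put
$$\Gamma=I+\mathbb E\big[Z^{\otimes j}(Z^{\otimes j})^T\big],\qquad\phi=\Gamma^{-1/2}Z^{\otimes j}\mathbf 1_\Omega .$$
Then $\mathbb E\phi\phi^T\preceq I$ and $\|\phi\|^2\le H$, where $H=C(d+\log n)^{2j}$. By (1),
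$$N(Z)^p\mathbf 1_\Omega=\phi^TM'\phi,\qquad M'=\Gamma^{1/2}M\Gamma^{1/2}\succeq0,$$
and $\mathrm{tr}\,M'\le1+\mathbb EN(Z)^p\le C$.

Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $s_i$ be independent signs. We apply symmetrization and contraction [LT91, Theorem 4.12], followed by the matrix Bernstein inequality [Tro15, Theorem 6.1.1] with norm bound $H$ and variance at most $nH$:
$$\begin{aligned}
\mathbb E\sup_N\Big|\frac1n\sum_i\psi(\phi_i^TM'\phi_i)-\mathbb E\psi(\phi^TM'\phi)\Big|
&\le C\,\mathbb E\Big\|\frac1n\sum_is_i\phi_i\phi_i^T\Big\|\\
&\le C\sqrt{\frac{H\log(2d)}n}+C\,\frac{H\log(2d)}n .
\end{aligned}$$
For our choice of $n$, this is at most $\varepsilon/100$. So the supremum is at most $\varepsilon$ with probability at least $0.99$.

Taking $\psi(u)=u$ and using Lemma A.8 proves (ii).

For (iii), take $\psi(u)=(u-\theta)_+$ with $\theta=(C\ell)^p$. By Lemma A.8, $N(Z)$ has an exponential tail, so $\mathbb E\psi(N(Z)^p)\le\varepsilon$. Therefore
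$$\int N(Z)^p\,dL\le2\varepsilon\theta+\int\psi(N(Z)^p)\,d\mu\le2\varepsilon\theta+2\varepsilon .$$
A union bound completes the proof. ∎

### A.3 Exhaustive Search: Proof of Proposition 3.3

We use the resilience argument of [SCV18], keeping the conventions of Section A.2. Condition on a good sample for $j=1$. The filter returns $\hat\Sigma_0$ with $\Sigma/2\preceq\hat\Sigma_0\preceq2\Sigma$. Measure matrices in the norm $\|\hat\Sigma_0^{-1/2}(\cdot)\hat\Sigma_0^{-1/2}\|_F$.

By (3), every set of at least $(1-2\varepsilon)n$ uncorrupted points has second moment within $r=C\varepsilon\ell$ of $\Sigma$.

Search for a set $S$ of at least $(1-\varepsilon)n$ input points with the following property: any two subsets of $S$ of size at least $(1-2\varepsilon)n$ have second moments within $2r$ of each other. The uncorrupted points form such a set.

Any such $S$ contains at least $(1-2\varepsilon)n$ uncorrupted points. Its second moment is therefore within $3r$ of $\Sigma$, and has error $O(\varepsilon\log(1/\varepsilon))$. ∎
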